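\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\title{\Large Exact $l_0$ Recovery by Adaptive Noisy Data Augmentation:\\
A Sharp Threshold in the Number of Noise Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

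\begin{document}
\maketitle

\begin{abstract}
The PANDA algorithm of Li, Liu and Liu regularizes a regression by repeatedly appending $n_e$ rows of adaptive Gaussian noise and refitting. The noise is usually regarded as a Monte Carlo approximation to a penalty. We prove that a finite amount of $l_0$-type noise does more: it eliminates the dense solutions at which the noise-free iteration gets trapped. For $n$ observations and $p>n$ predictors, let
\[
k=\exp\{\psi((n+n_e-p+1)/2)-\psi(1/2)\}\approx 3.56\,(n+n_e-p),
\]
where $\psi$ is the digamma function. For every design and almost every coefficient vector with fewer than $k$ nonzero entries, the interpolating form of PANDA on error-free responses converges almost surely, from every start and without annealing. Its possible limits are exactly the basic solutions with fewer than $k$ nonzero entries. For continuous designs with arbitrary correlation, recovery has probability one if $k<n$ and less than one if $k>n$. An $s$-sparse vector is therefore recovered from $s+4$ observations, and from the minimal $s+1$ if $n_e$ is randomized between two consecutive values. With errors in the response, the long-run estimation error is at most proportional to their size. We also show that, without moving averages, the iterates almost surely do not converge to a vector with exactly $n_e\le p-2$ zeros, contrary to the existing account of the method. The waiting times depend on the design, and no polynomial bound on them is claimed.

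\vspace{6pt}\noindent\textbf{keywords}: noise augmentation, $l_0$ regularization, global convergence, phase transition, leverage, ergodicity
\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Noise Injection}
Noise injection is most often analyzed by averaging the loss over the noise and reading off a penalty \citep{bishop,wager}. \citet{panda} turn this calculation into an algorithm, AdaPtive Noisy Data Augmentation (PANDA), for the node-wise regressions of an undirected graphical model. Each iteration appends $n_e$ artificial observations, whose $j$-th predictor has variance $\lambda|\theta_j|^{-\gamma}$ at the current estimate $\theta$, and runs least squares. The expected penalty is of bridge type. A large $n_e$ is recommended for variable selection, so that the realized penalty is close to its expectation. For non-convex penalties, their Remark 5 warns that the answer depends on the starting value.

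\citet{pandaglm} and \citet{tensor} take $\gamma=2$ and $n_e<p$ in order to obtain $l_0$ regularization. They state that exactly $n_e$ coefficients then vanish at convergence. \citet{pandaglm} also suggest that the randomness may carry the algorithm out of local optima, possibly to the global one. Neither paper analyzes the Markov chain formed by the iterates.

For stochastic gradient methods, the fluctuations are known to have effects of their own \citep{wei}. \citet{haochen} prove that label noise with a decreasing learning rate recovers an $s$-sparse nonnegative vector from about $s^2$ Gaussian observations. \citet{pillaud} relate that dynamics to a weighted lasso. \citet{chen} give local criteria under which multiplicative noise attracts the iterates to sparse invariant sets. \citet{woj} obtains global convergence to a minimizer of the loss by showing that the iterates keep returning to a region where they may be trapped. We follow the same return-and-trap outline. Our question is whether noise of fixed strength can select among exact fits by their number of nonzero entries, globally and for an arbitrary design.

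\subsection{\texorpdfstring{$l_0$}{l0} Regularization}
Finding a sparsest solution of $X\theta=y$ is NP-hard \citep{natarajan}. For a design in general position, almost every vector with fewer than $n$ nonzero entries is the unique sparsest solution, although $l_1$ minimization fails over much of this range \citep{lai}.

With its noise averaged out, $l_0$-type PANDA is the FOCUSS iteration of \citet{focuss}, for which every basic solution is locally attracting. Other reweighted least squares methods converge globally for the $l_1$ objective under a null space property \citep{ddfg,kummerle}, and locally for non-convex objectives \citep{ddfg}. Gradually sharpened $l_0$ surrogates have been analyzed under restricted isometry conditions \citep{sl0}. For Gaussian designs, the statistical-physics analysis of \citet{morita} indicates that the true vector is locally stable under the log-sum penalty up to the information-theoretic limit, while their algorithm needs more observations. We know of no earlier result in which a reweighting or noise injection scheme reaches that limit from every start and for general designs.

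\subsection{Our Contributions}
We analyze $l_0$-type PANDA for linear regression as a Markov chain with finite $n_e$.
\begin{enumerate}[leftmargin=0.25in,itemsep=0pt]
\item The number of noise rows imposes an exact constraint $\|\theta\|_0<k$ on the limit of the interpolating algorithm, with $k$ explicit and independent of the entries of $X$ (Theorem \ref{thm:main}). There is no incoherence, restricted eigenvalue or general position assumption.
\item For continuous designs there is a sharp transition at $k=n$, that is, at $n_e\approx p-0.72n$. Below it, the sparse vector is recovered from every start. Above it, every spurious basic solution is a possible limit (Corollary \ref{cor:sharp}). Randomizing $n_e$ yields a global $l_0$ minimizer for every design (Corollary \ref{cor:random}).
\item Recovery is stable under errors in the response, uniformly over time (Theorem \ref{thm:noise}). For generic responses, the same threshold separates ergodicity from trapping (Theorem \ref{thm:ergodic}).
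\item For every $\lambda>0$, the fixed points with exactly $n_e\le p-2$ zeros repel the iterates (Theorem \ref{thm:zeros}).
\end{enumerate}

Section \ref{sec:method} defines the algorithm and gives the inequality from which the threshold arises. Section \ref{sec:theory} states the theorems, and Section \ref{sec:discussion} discusses their scope. All proofs are in the appendices.

\section{Methodology}\label{sec:method}
\subsection{PANDA with \texorpdfstring{$l_0$}{l0}-type noise}
Let $X$ be an $n\times p$ matrix with columns $x_1,\ldots,x_p$, and let $y\in\R^n$ be nonzero. Given $\theta\in\R^p$ with no zero entry, put $U=\diag(\theta)$. Let $Z$ be an $n_e\times p$ matrix of independent $N(0,1)$ variables, drawn afresh in each iteration. PANDA with $\gamma=2$ and moving average window $m=1$ appends the rows $\sqrt\lambda ZU^{-1}$, with responses zero, and returns
\begin{equation}\label{eqn:ols}
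\theta^+=\arg\min_{\vartheta}\ \|y-X\vartheta\|^2+\lambda\|ZU^{-1}\vartheta\|^2 .
\end{equation}
Except in Section \ref{sec:zeros}, we take $p>n$ and study the limit $\lambda\downarrow0$,
\begin{equation}\label{eqn:chain}
\theta^+=\arg\min\{\|ZU^{-1}\vartheta\|:\ X\vartheta=y\},
\end{equation}
which we call \emph{interpolating PANDA}. It is related to Eqn \eqref{eqn:ols} as basis pursuit is to the lasso. The iterates are denoted by $\theta^{(t)}$. A \emph{start} is any $\theta^{(0)}$ with no zero entry.

A \emph{solution} is a vector $\beta$ with $X\beta=y$. It is \emph{basic} if the columns in its support are linearly independent. We assume that $X$ has rank $n$ and no zero column, and that the set $\cA$ of solutions with no zero entry is nonempty. These are normalizations: one deletes zero columns, coordinates that vanish in every solution, and redundant equations. Finally, we assume
\[
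\nu=n+n_e-p+1\ \ge 1,
\]
so that the minimizer in Eqn \eqref{eqn:chain} is almost surely (a.s.) unique.

\subsection{Distribution of one iteration}
Define
\[
K=XU^2X^T,\qquad Q=I-UX^TK^{-1}XU,\qquad a=UX^TK^{-1}y,\qquad R=\|a\|^2,\qquad \hat a=a/\sqrt R .
\]
The matrix $Q$ is the orthogonal projection on $\ker(XU)$. The numbers $\ell_j=1-Q_{jj}$ are the \emph{leverages} of the weighted columns, and they sum to $n$. The vector $Ua$ is the FOCUSS update. It minimizes the expected penalty $\sum_j\vartheta_j^2/\theta_j^2$ over all solutions, and the minimum is $R$.

\begin{pro}[\textbf{law of one iteration}]\label{pro:law}
Let $g\sim N(0,I_p)$ and let $\chi_\nu$ be an independent chi variable with $\nu$ degrees of freedom. Then $\theta^+\overset{d}{=}U(a+\sqrt R\,Qg/\chi_\nu)$. In particular, with $T=g_1/\chi_\nu$,
\begin{equation}\label{eqn:w}
w_j:=\frac{\theta_j^+}{\theta_j\sqrt R}\ \overset{d}{=}\ \hat a_j+\sqrt{1-\ell_j}\;T .
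\end{equation}
\end{pro}

This is the Student law of Gaussian-sketched least squares \citep{ahfock}, applied on the solution set. It shows that $\theta^+$ has a positive density on that set, so $\theta^{(t)}\in\cA$ a.s.\ for $t\ge1$. It also shows that the law of $\theta^+$ is unchanged when $\theta$ is multiplied by a scalar.

\subsection{Regularization effect of a finite \texorpdfstring{$n_e$}{ne}}
\begin{defn}[\textbf{sparsity threshold}]
$k=k_\nu=\exp(-\E\log T^2)=\exp\{\psi(\nu/2)-\psi(1/2)\}$.
\end{defn}

We have $k_1=1$, $k_2=4$ and $k_{\nu+2}=e^{2/\nu}k_\nu$. Thus $k_3\approx7.39$, $k_4\approx10.87$, and $k_\nu$ is irrational for $\nu\ge3$. Let $c_*=2e^{\gamma_E}\approx3.562$, where $\gamma_E$ is Euler's constant. The standard bounds $\log(x-\frac12)<\psi(x)<\log x-\frac1{2x}$ give $0<k_\nu-c_*(\nu-1)<c_*/(2\nu)$. Together with the first four values, this yields
\begin{equation}\label{eqn:gap}
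0<k_{\nu+1}-k_\nu<4\qquad(\nu\ge1).
\end{equation}

\begin{pro}[\textbf{growth rates of the coefficients}]\label{pro:growth}
Write $\E\log(\theta_j^+/\theta_j)^2=\log(R/k)+b_j$. Then
\begin{equation}\label{eqn:key}
\log(1-\ell_j)\ \le\ b_j\ \le\ \log(1-\ell_j+k\hat a_j^2)\ \le\ k\hat a_j^2-\ell_j .
\end{equation}
In particular, $\sum_jb_j\le k-n$ at every state.
\end{pro}

The two sides of Eqn \eqref{eqn:key} play different roles. Near a basic solution with $r$ nonzero entries we have $R\approx r$. A small coefficient with negligible leverage is then multiplied by about $\sqrt r\,T$ in each iteration, so it tends to grow if $r>k$ and to decay if $r<k$. This local calculation does not exclude that the chain wanders forever among dense vectors, or escapes to infinity. The upper bound supplies the global information. When the large coefficients span more than $k$ dimensions, they lose ground on average to any coefficient with negligible leverage, so a relevant predictor that has been dropped comes back. The threshold is sharp because the same constant $k$ governs both effects.

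\section{Theoretical Properties}\label{sec:theory}
\subsection{Almost sure convergence for an arbitrary design}
\begin{defn}[\textbf{generic response}]
The response $y$ is \emph{generic on} $S\subset\{1,\ldots,p\}$ if $y\in\spn(X_S)$ and every set of columns whose span contains $y$ has a span that contains $\spn(X_S)$.
\end{defn}

For any $X$ and $S$, the response $y=X_S\theta_S^*$ is generic on $S$ for all $\theta^*_S$ outside a finite union of proper subspaces.

\begin{thm}[\textbf{PANDA imposes an exact $l_0$ constraint}]\label{thm:main}
Suppose that $y$ is generic on a set $S$ with $|S|<k$, and that no basic solution has exactly $k$ nonzero entries (which is automatic if $\nu\ge3$). For interpolating PANDA from any start:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\theta^{(t)}$ converges a.s.\ to a basic solution $\theta^{(\infty)}$ with $\|\theta^{(\infty)}\|_0<k$;
\item every basic solution with fewer than $k$ nonzero entries is the limit with positive probability;
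\item a.s., $\ \limsup_t t^{-1}\log\|\theta^{(t)}-\theta^{(\infty)}\|\le-\frac12\log\big(k/\|\theta^{(\infty)}\|_0\big)$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:main}. It turns the logarithmic growth rates into Lyapunov functions by taking small powers, a device familiar from the theory of species persistence \citep{persistence}.

\begin{cor}[\textbf{sharp threshold for exact recovery}]\label{cor:sharp}
Fix $\theta^*$ with $s$ nonzero entries, where $1\le s<\min(k,n)$. Let $X$ have any Lebesgue density on $\R^{n\times p}$ and let $y=X\theta^*$. For almost every $X$ and every start:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item if $k<n$, then $\theta^{(t)}\to\theta^*$ with probability one;
\item if $k>n$, each of the $\binom pn-\binom{p-s}{n-s}$ other basic solutions is the limit with positive probability.
\end{enumerate}
If $n\ge s+4$, some value of $n_e$ satisfies $s<k<n$.
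\end{cor}

\begin{cor}[\textbf{global $l_0$ minimization}]\label{cor:random}
For each integer $s\ge1$ there is a distribution on two consecutive values of $\nu$, depending only on $s$, with the following property. Let $\nu$ be drawn from it independently in each iteration. For every $X$, every $y$ that is generic on a set of at most $s$ columns, and every start, the iterates converge a.s.\ to a solution with at most $s$ nonzero entries. If $y$ is generic on $s$ linearly independent columns, the limit is a sparsest solution.
\end{cor}

For continuous designs, the choice $s=n-1$ recovers any fixed vector with fewer than $n$ nonzero entries. This cannot be improved, because any $n$ columns fit $y$ exactly.

\begin{rem}[\textbf{choice of $n_e$}]
For a continuous design the sparsity need not be known. By Eqn \eqref{eqn:gap}, the largest $n_e$ with $k<n$, which is about $p-0.72n$, covers every $s\le n-4$. Increasing $n_e$ further brings the realized penalty closer to its expectation and destroys almost sure recovery.
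\end{rem}

\begin{rem}[\textbf{genericity is needed}]
Let the solution set be the line $(z,z,z,z,z,1-z,1-z,1-z)$ and let $\nu=2$, so that $k=4$. There is a solution with three nonzero entries. Near $z=1$, however, the small coefficients have $1-\ell_j\to1/3$ and are multiplied by about $\sqrt{5/3}\,T$. Since $5/3<4$, the solution with five nonzero entries is also attracting.
\end{rem}

\begin{rem}[\textbf{positive $\lambda$}]
For almost every noise sequence, the first $t$ iterates of Eqn \eqref{eqn:ols} converge to those of Eqn \eqref{eqn:chain} as $\lambda\downarrow0$. In the setting of Corollary \ref{cor:sharp}(a), taking $t$ large and then $\lambda$ small therefore brings the ordinary least squares version arbitrarily close to $\theta^*$, with probability arbitrarily close to one.
\end{rem}

\subsection{Stability under errors in the response}
A family of vectors in $\R^n$ is in \emph{general position} if any $n$ of them are linearly independent.

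\begin{thm}[\textbf{stable recovery}]\label{thm:noise}
Let the columns of $X$ be in general position and let $\theta^*$ have $s$ nonzero entries, with $1\le s<k<n$. Suppose that every other solution of $X\theta=X\theta^*$ has at least $n$ nonzero entries. Let $q>0$ satisfy $\E|\sqrt s\,T|^q<1$. There are $C<\infty$ and $\rho<1$, depending only on $(X,\theta^*,\nu,q)$, such that for every nonzero response $y=X\theta^*+\xi$ and every start,
\[
\E\|\theta^{(t)}-\theta^*\|^q\le C\|\xi\|^q+C_0\,\rho^t\qquad(t\ge1).
\]
Here $C_0$ may also depend on the start, but not on $\xi$.
\end{thm}

The conditions on $X$ hold a.s.\ in the setting of Corollary \ref{cor:sharp}. All sufficiently small $q$ are admissible, and so is $q=2$ when $\nu\ge s+3$. By Markov's inequality, hard thresholding of $\theta^{(t)}$ at a level $\tau_0<\frac12\min_{\theta_j^*\ne0}|\theta^*_j|$ selects the wrong support with probability at most $(C\|\xi\|^q+C_0\rho^t)/\tau_0^q$.

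When the response has a continuous error, no exact sparse solution exists. The threshold then decides whether the start is forgotten.

\begin{thm}[\textbf{ergodicity versus trapping}]\label{thm:ergodic}
Let $x_1,\ldots,x_p,y$ be in general position.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $k<n$, the chain has a unique invariant distribution. From every start, the law of $\theta^{(t)}$ converges to it geometrically in total variation, and a.s.\ no coefficient converges to zero.
\item If $k>n$, the chain converges a.s.\ to one of the $\binom pn$ basic solutions, and each has positive probability.
\end{enumerate}
\end{thm}

\subsection{Instability of the fixed points with \texorpdfstring{$n_e$}{ne} zeros}\label{sec:zeros}
We return to Eqn \eqref{eqn:ols}, with any $n$ and any $\lambda\in(0,\infty]$. The value $\lambda=\infty$ means least squares under the constraint $ZU^{-1}\vartheta=0$. \citet[Section 2.1]{pandaglm} and \citet[Proposition 1]{tensor} identify this iteration, for large $\lambda$, with least squares over vectors having exactly $n_e$ zeros. The least squares fits on $p-n_e$ columns are indeed fixed points, but they are never limits.

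\begin{thm}[\textbf{no limit has exactly $n_e$ zeros}]\label{thm:zeros}
Let $r=p-n_e\ge2$ and $n_e\ge1$. Suppose that any $r$ columns of $X$ are linearly independent, and that the least squares fit of $y$ on them has no zero coefficient. For every $\lambda\in(0,\infty]$ and every start, the probability that the iterates of Eqn \eqref{eqn:ols} converge to a vector with exactly $n_e$ zeros is zero.
\end{thm}

The assumptions hold a.s.\ if $n\ge r$ and $(X,y)$ has a density.

\section{Discussion}\label{sec:discussion}
The expected penalty of PANDA depends on $\lambda$ and $n_e$ only through their product, so it cannot detect the transition found here. The fluctuations around that penalty decide which solutions can be limits. This confirms, for the interpolating algorithm, the suggestion that the noise can lead to a global optimum. It also changes the meaning of $n_e$: the permitted model size is about $3.56(n+n_e-p)$, and it increases with the number of noise rows.

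Our results describe where the algorithm goes, and they give an asymptotic rate that is free of the design. They do not give a useful bound on the time before that rate applies, and we claim no computational advantage over exhaustive search. The constants in Theorem \ref{thm:noise} also depend on the design, so we do not obtain high-dimensional graph selection at a fixed signal-to-noise ratio. Polynomial waiting times for well-conditioned designs, long-run recovery at a fixed $\lambda>0$, and moving average windows $m>1$ are not covered.

\section*{Appendix}
\appendix
\numberwithin{equation}{section}

Throughout, $c$ and $C$ are positive constants that do not depend on the state $\theta$, and $\cP f(\theta)=\E f(\theta^+)$.

\section{Proofs of Propositions \ref{pro:law} and \ref{pro:growth}}
\subsection{Proposition \ref{pro:law}}
Let the columns of $N$ be an orthonormal basis of $\ker(XU)$, which has dimension $d=p-n$. The solutions are the vectors $U(a+Nv)$, $v\in\R^d$. Since $a\perp\ker(XU)$, the vector $Za\sim N(0,RI)$ is independent of the $n_e\times d$ standard Gaussian matrix $G=ZN$. The minimizer of $\|Za+Gv\|$ is $v=-(G^TG)^{-1}G^TZa$. Given $G$, it has law $N(0,R(G^TG)^{-1})$. For a unit vector $e$, the variable $1/e^T(G^TG)^{-1}e$ is chi-squared with $n_e-d+1=\nu$ degrees of freedom. Hence $e^Tv\overset d=\sqrt R\,T$ for every $e$, and the Cram\'er--Wold theorem gives the claim. \qed

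\subsection{Proposition \ref{pro:growth}}
Put $f(\alpha)=\E\log(\alpha+T)^2$ and $\kappa=1/k$, so that $f(0)=\log\kappa$. The case $\ell_j=1$ is immediate from Eqn \eqref{eqn:w}. Otherwise, by scaling and symmetry, it suffices to prove
\[
\log\kappa\le f(\alpha)\le\log(\alpha^2+\kappa)\qquad(\alpha\ge0).
\]
The density $\phi(t)\propto(1+t^2)^{-(\nu+1)/2}$ of $T$ is symmetric and unimodal. So $|\alpha+T|$ is stochastically larger than $|T|$, which gives the lower bound.

For the upper bound, let $\mathcal H\varphi(\alpha)=\mathrm{p.v.}\!\int\varphi(t)(\alpha-t)^{-1}dt$ and $u=\mathcal H\phi$. Then $f'=2u$, $u'=\mathcal H\phi'$ and $u(0)=0$. Apply $\mathcal H$ to the identity $(1+t^2)\phi'+(\nu+1)t\phi=0$. Using $\mathcal H[t\varphi]=\alpha\mathcal H\varphi-\int\varphi$, together with $\int\phi'=0$ and $\int t\phi'=-1$, we obtain
\[
(1+\alpha^2)u'+(\nu+1)\alpha u=\nu .
\]
Let $v(\alpha)=\alpha/(\alpha^2+\kappa)$ and $M(\alpha)=(1+\alpha^2)^{(\nu+1)/2}(v-u)$. Direct differentiation gives
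\[
M'(\alpha)=(1+\alpha^2)^{(\nu-1)/2}\;\frac{\kappa(1-\nu\kappa)-\{1+(\nu-2)\kappa\}\alpha^2}{(\alpha^2+\kappa)^2}.
\]
The numerator is decreasing in $\alpha$ if $\nu\ge2$, and it is identically zero if $\nu=1$. Since $M(0)=0$, the function $M$ is nonnegative on an initial interval and nonpositive afterwards. The function $\Delta(\alpha)=\log(\alpha^2+\kappa)-f(\alpha)$ has $\Delta'=2(v-u)$, so it is first nondecreasing and then nonincreasing. Now $\Delta(0)=0$. Also $\liminf_{\alpha\to\infty}\Delta(\alpha)\ge0$, because $f(\alpha)-\log\alpha^2\le2\E\log(1+|T|/\alpha)\to0$. Therefore $\Delta\ge0$.

The remaining assertions follow from $\log(1+x)\le x$, $\sum_j\hat a_j^2=1$ and $\sum_j\ell_j=n$. \qed

\section{Auxiliary Lemmas}
For $z\in\R^n\setminus\{0\}$ define
\[
\|z\|_\theta^2=z^TK^{-1}z=\min\Big\{\sum_i\beta_i^2/\theta_i^2:\ X\beta=z\Big\},\qquad
h(z)=\max\big\{h:\ z\in\spn\{x_i:|\theta_i|\ge h\}\big\}.
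\]
Then $R=\|y\|_\theta^2$ and $\ell_j=\theta_j^2\|x_j\|_\theta^2$. Let $\mu$ be the probability distribution on column bases $B$ with $\mu(B)\propto\det(X_B)^2\prod_{i\in B}\theta_i^2$. We use two classical consequences of the Cauchy--Binet formula \citep[see][]{bental}:
\begin{equation}\label{eqn:cb}
\ell_j=\sum_{B\ni j}\mu(B),\qquad Ua=\sum_B\mu(B)X_B^{-1}y,
\end{equation}
where $X_B^{-1}y$ is padded with zeros. In particular $\|Ua\|\le C\|y\|$.

\begin{lem}\label{lem:basic}
(a) For fixed $z\ne0$, $\ c/h(z)\le\|z\|_\theta\le C/h(z)$.

(b) For $\theta\in\cA$ we have $R\le p$ and $\E|w_j|^{\pm1/2}\le C$, where $C$ depends only on $(p,\nu)$.
\end{lem}
\begin{proof}
(a) For the upper bound, represent $z$ by the columns with $|\theta_i|\ge h(z)$. For the lower bound, $z$ is not in the span of the columns with $|\theta_i|>h(z)$, so every representation has $\sum_{|\theta_i|\le h(z)}\beta_i^2\ge c$. Only finitely many column sets occur, so the constants are uniform.

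(b) Since $XU\mathbf 1=y$, we have the orthogonal decomposition $\mathbf 1=a+Q\mathbf 1$. Hence $R+\|Q\mathbf 1\|^2=p$, and
\[
1\le|\hat a_j|\sqrt R+\sqrt{1-\ell_j}\,\|Q\mathbf 1\|\le\sqrt p\,(\hat a_j^2+1-\ell_j)^{1/2}.
\]
By Eqn \eqref{eqn:w}, it remains to bound $\E|\alpha+\sigma T|^{\pm1/2}$ for $\alpha^2+\sigma^2=1$, $\sigma\ge0$. The positive moment is bounded because $\E|T|^{1/2}<\infty$. For the negative moment, $\Pr(|\alpha+\sigma T|\le x)\le Cx$ for $x\le1/4$. This follows from the boundedness of $\phi$ if $\sigma\ge1/2$, and from $\phi(t)\le C/|t|$ if $|\alpha|\ge1/2$.
\end{proof}

For $0<\eta\le1/8$ define
\[
V_0=\sum_i|\theta_i|^\eta,\qquad V_j=\frac{V_0}{|\theta_j|^{\eta}}\ \ (1\le j\le p),\qquad
\omega_i=\Big(\frac{|\theta_i|}{\|\theta\|_\infty}\Big)^\eta,\qquad
\Xi=\sum_i\omega_i(\ell_i-k\hat a_i^2).
\]

\begin{lem}\label{lem:drift}
On $\cA$ we have $\cP V_j\le CV_j$ and $\cP V_0\le CR^{\eta/2}V_0$. For each $c_0\in(0,1]$ there are $\eta_0,c_1>0$ such that, for $\eta\le\eta_0$, $\theta\in\cA$ and $1\le j\le p$,
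\[
\Xi\ge c_0\ \text{ and }\ \ell_j\le c_1\quad\Longrightarrow\quad \cP V_j\le\Big(1-\frac{c_0\eta}{8p}\Big)V_j .
\]
The constants depend only on $(c_0,p,\nu)$.
\end{lem}
\begin{proof}
Let $Y=\log|w_i/w_j|$. Lemma \ref{lem:basic}(b) and the Cauchy--Schwarz inequality give $\E e^{|Y|/4}\le C$ and the first two bounds. Hence $\E e^{\eta Y}\le1+\eta\E Y+C\eta^2$, where $\E Y=(b_i-b_j)/2$. Average over $i$ with weights proportional to $\omega_i$ and apply Proposition \ref{pro:growth}:
\[
\frac{\cP V_j}{V_j}\le1-\frac{\eta\,\Xi}{2\sum_i\omega_i}-\frac\eta2\log(1-\ell_j)+C\eta^2 .
\]
Since $\sum_i\omega_i\le p$, it suffices to take $-\log(1-c_1)=c_0/(2p)$ and $C\eta_0\le c_0/(8p)$.
\end{proof}

\begin{lem}\label{lem:rank}
Let $h=h(y)$ and $\omega_y=(h/\|\theta\|_\infty)^\eta$, and let $r$ be the rank of $\{x_i:|\theta_i|\ge h\}$. Then
\[
\Xi\ge1+(r-1-k)\,\omega_y-C\eta,
\]
with $C$ independent of $\eta$.
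\end{lem}
\begin{proof}
We use twice that $u^\eta-v^\eta\le\eta\log(u/v)$ for $0<v\le u\le1$.

Let $B^*$ be a basis chosen greedily in decreasing order of $|\theta_i|$. For every $l$, the $l$-th largest $|\theta_i|$ in $B^*$ is at least the $l$-th largest in any other basis $B$ \citep{gale}. Put $D_B=\sum_{B^*}\log|\theta_i|-\sum_B\log|\theta_i|\ge0$. Then $\sum_{B^*}\omega_i-\sum_B\omega_i\le\eta D_B$ and $\mu(B)\le Ce^{-2D_B}$. The basis $B^*$ contains $r$ indices with $|\theta_i|\ge h$, and the first of them has $\omega_i=1$. By Eqn \eqref{eqn:cb},
\[
\sum_i\omega_i\ell_i=\sum_B\mu(B)\sum_{i\in B}\omega_i\ \ge\ \sum_{i\in B^*}\omega_i-C\eta\ \ge\ 1+(r-1)\omega_y-C\eta .
\]
Next, $|\theta_ia_i|\le C$ and $R\ge c/h^2$, so $\hat a_i^2\le Ch^2/\theta_i^2$. Therefore
\[
\sum_i\omega_i\hat a_i^2\le\omega_y+C\eta\sum_{|\theta_i|>h}\frac{h^2}{\theta_i^2}\log\frac{|\theta_i|}h\le\omega_y+C\eta.\qedhere
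\]
\end{proof}

Write $m_q(r)=\E|\sqrt r\,T|^q$. It is finite exactly when $q<\nu$, and
\begin{equation}\label{eqn:mq}
\lim_{q\downarrow0}q^{-1}\log m_q(r)=\tfrac12\log(r/k).
\end{equation}

\begin{lem}\label{lem:local}
Let $F,J,I$ partition $\{1,\ldots,p\}$, with $J\ne\emptyset$ and $F$ possibly empty. Suppose that the columns in $J$ are linearly independent modulo $\spn(X_F)$. Let $\beta$ be a solution with $\beta_I=0$ and no zero entry in $J$. As $\theta_I\to0$, $\theta_J\to\beta_J$ and $\min_F|\theta_i|\to\infty$, we have $R\to|J|$ and
\[
\limsup\ \E|\theta_i^+/\theta_i|^q\le m_q(|J|)\qquad(i\notin J,\ 0<q<\nu).
\]
For $\theta\in\cA$, the condition $\theta_J\to\beta_J$ follows from $\theta_I\to0$.
\end{lem}
\begin{proof}
Every solution $\vartheta$ satisfies $X_J(\vartheta_J-\beta_J)\equiv-X_I\vartheta_I$ modulo $\spn(X_F)$. Hence
\begin{equation}\label{eqn:feas}
\|\vartheta_J-\beta_J\|\le C\|\vartheta_I\|,
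\end{equation}
which proves the last assertion. Next, $R\le\|U^{-1}\beta\|^2\to|J|$. So $a$ is bounded and $(Ua)_I\to0$. Applying Eqn \eqref{eqn:feas} to $Ua$ gives $a_j\to1$ for $j\in J$. It follows that $R\to|J|$ and that $a_i\to0$ for $i\notin J$. By Eqn \eqref{eqn:w}, $|\theta_i^+/\theta_i|$ is stochastically smaller than $|a_i|+\sqrt R\,|T|$.
\end{proof}

\begin{lem}\label{lem:enter}
Let $\beta$ be a fixed solution, let $\theta$ have no zero entry, and let $\epsilon>0$.

(a) If $\|U^{-1}\beta\|\le M\sqrt R$, then $\Pr\big(\|U^{-1}(\theta^+-\beta)\|\le\epsilon\sqrt R\big)\ge c(M,\epsilon)>0$.

(b) If $\beta$ is supported on $\{i:|\theta_i|\ge\|\theta\|_\infty/H\}$, then $\Pr(\|\theta^+-\beta\|\le\epsilon)\ge c(H,\epsilon)>0$.
\end{lem}
\begin{proof}
We have $U^{-1}\beta=a+QU^{-1}\beta$. Hence $U^{-1}(\theta^+-\beta)/\sqrt R$ is distributed as $Qg/\chi_\nu$ minus a vector of norm at most $M$ in the range of $Q$. In orthonormal coordinates on that range, $Qg/\chi_\nu$ has a fixed, positive and continuous density. This proves (a). Part (b) follows from (a) and
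$c/\|\theta\|_\infty\le\sqrt R\le\|U^{-1}\beta\|\le H\|\beta\|/\|\theta\|_\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Call a basic solution \emph{sparse} if it has fewer than $k$ nonzero entries. Let $\cG_H$ be the set of $\theta\in\cA$ for which some sparse basic solution is supported on $\{i:|\theta_i|\ge\|\theta\|_\infty/H\}$. We show that the chain converges from $\cG_H$ with probability bounded below, and that for some $H$ it reaches $\cG_H$ a.s.

Put $c_0=\frac12\min\{\frac12,\lfloor k\rfloor+1-k\}$. Fix $\eta\le\eta_0$ so small that the term $C\eta$ in Lemma \ref{lem:rank} is at most $c_0$, and that $m_\eta(r)<1$ for all positive integers $r<k$. This is possible by Eqn \eqref{eqn:mq}. Fix $\rho<1$ strictly larger than these numbers $m_\eta(r)$ and than $1-c_0\eta/(8p)$.

\medskip\noindent\emph{Step 1: convergence from $\cG_H$.}
Let $\beta$ be a sparse basic solution with support $J$, and put $W=\sum_{i\notin J}|\theta_i|^\eta$. By Lemma \ref{lem:local} with $F=\emptyset$, there is $\epsilon>0$ such that $\cP W\le\rho W$ on $\cA\cap\{W\le\epsilon\}$. Thus $\rho^{-t}W(\theta^{(t)})$, stopped on leaving this set, is a nonnegative supermartingale. From a state with $W\le\epsilon/2$, the maximal inequality shows that the chain never leaves the set with probability at least $1/2$. On that event $W\to0$ a.s., and so $\theta^{(t)}\to\beta$ by Eqn \eqref{eqn:feas}.

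Since $\theta^{(1)}$ has a positive density, part (b) follows. By Lemma \ref{lem:enter}(b), for each $H$ there is $c_H>0$ such that
\begin{equation}\label{eqn:trap}
\Pr{}_\theta(\text{convergence to a sparse basic solution})\ge c_H\qquad(\theta\in\cG_H).
\end{equation}

For (c), repeat the supermartingale argument with any exponent $q\le\eta$ and any factor $\rho_q>m_q(|J|)$, starting at each deterministic time. On the event $\theta^{(t)}\to\beta$, the chain eventually stays in the required neighborhood. Hence $\|\theta^{(t)}-\beta\|^q=O(\rho_q^t)$ a.s.\ on that event. Let $\rho_q\downarrow m_q(|J|)$ and $q\downarrow0$, and use Eqn \eqref{eqn:mq}.

\medskip\noindent\emph{Step 2: $\Xi\ge c_0$ outside $\cG_{H_0}$, where $H_0=(2k)^{1/\eta}$.}
We use Lemma \ref{lem:rank}. If $r>k$, then $1+(r-1-k)\omega_y\ge\min(1,r-k)\ge2c_0$. If $\omega_y\le1/(2k)$, the same expression is at least $1/2\ge2c_0$. In the remaining case, $r\le k$ and $h>\|\theta\|_\infty/H_0$. The set $\{i:|\theta_i|\ge h\}$ then supports a basic solution with at most $k$ nonzero entries. By hypothesis this solution is sparse, so $\theta\in\cG_{H_0}$.

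\medskip\noindent\emph{Step 3: a one-step drift.}
Genericity gives $h(x_j)\ge h(y)$ for $j\in S$. By Lemma \ref{lem:basic}(a),
\[
\ell_j\le C\theta_j^2R\qquad(j\in S).
\]
Let $\theta\in\cA\setminus\cG_{H_0}$ and $j\in S$. If $\ell_j\le c_1$, then $\cP V_j\le\rho V_j$ by Lemma \ref{lem:drift}. Otherwise $\theta_j^2R\ge c$, and so $\cP V_j\le CV_j\le CR^{\eta/2}V_0$. With $V_S=\sum_{j\in S}V_j$, there is therefore $C_1$ such that
\begin{equation}\label{eqn:VS}
\cP V_S\le\rho V_S+C_1R^{\eta/2}V_0,\qquad \cP V_0\le C_1R^{\eta/2}V_0\qquad\text{on }\cA\setminus\cG_{H_0}.
\end{equation}
Set $A=2C_1p^{\eta/2}/(1-\rho)$, $V=V_S+AV_0\ge1$ and $\rho'=(1+\rho)/2$. Define
\[
\cD=\{\theta\in\cA:\ \cP V\le\rho'V\},\qquad\cB=\cA\setminus(\cD\cup\cG_{H_0}).
\]
Eqn \eqref{eqn:VS} and $R\le p$ have two consequences. First,
\begin{equation}\label{eqn:inD}
\theta\notin\cG_{H_0}\ \text{ and }\ \cP V_0\le\rho V_0\quad\Longrightarrow\quad\theta\in\cD .
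\end{equation}
Second, on $\cB$ we have $(1+A)C_1R^{\eta/2}>(\rho'-\rho)V/V_0=(\rho'-\rho)(A+\sum_{j\in S}|\theta_j|^{-\eta})$. Hence, for some $\delta>0$,
\begin{equation}\label{eqn:B}
R\ge\delta\quad\text{and}\quad\min_{j\in S}|\theta_j|\ge\delta\qquad\text{on }\cB .
\end{equation}
Since $S$ supports a sparse basic solution, each bounded part of $\cB$ lies in some $\cG_H$. It remains to treat the large states in $\cB$.

\medskip\noindent\emph{Step 4: from large states in $\cB$, the expected stay in $\cD$ is long.}
Let $\tau=\min\{t\ge1:\theta^{(t)}\notin\cD\}$. We claim that
\begin{equation}\label{eqn:long}
\E_\theta\tau\to\infty\qquad\text{as }\|\theta\|_\infty\to\infty\text{ in }\cB .
\end{equation}
It suffices to prove this along a subsequence of any given sequence. Choose the subsequence so that the entries in a nonempty set $F$ tend to infinity in absolute value and the other entries stay bounded. Then $y\notin\spn(X_F)$, since otherwise $R\to0$, contrary to Eqn \eqref{eqn:B}.

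Take a minimal $J\subset S\setminus F$ with $y\in\spn(X_{F\cup J})$. Let $\beta$ be a solution supported on $F\cup J$, and let $I$ be the set of remaining indices. By minimality, the hypotheses of Lemma \ref{lem:local} hold, and $1\le|J|<k$. Put
\[
W=\sum_{i\in I}|\theta_i|^\eta,\qquad\cN=\{\theta\in\cA:\ W\le\epsilon,\ \min_F|\theta_i|\ge1/\epsilon\}.
\]
Choose $\rho_0\in(m_\eta(|J|),\rho)$. By Lemma \ref{lem:local}, we can fix $\epsilon$ so small that on $\cN$
\[
R\ge\tfrac12,\qquad\cP W\le W,\qquad\cP V_0\le\rho_0V_0+C\le\rho V_0,\qquad\{i:|\theta_i|\ge\|\theta\|_\infty/H_0\}\subset F .
\]
The constant $C$ accounts for the bounded entries in $J$, and it is absorbed because $V_0\ge\epsilon^{-\eta}$. No solution is supported on $F$, so $\cN$ is disjoint from $\cG_{H_0}$. By Eqn \eqref{eqn:inD}, $\cN\subset\cD$. Thus $\tau\ge\sigma:=\min\{t\ge1:\theta^{(t)}\notin\cN\}$.

Along the subsequence, $\|U^{-1}\beta\|$ and $\theta_I$ are bounded and $\delta\le R\le p$. By Lemma \ref{lem:enter}(a), $W(\theta^{(1)})\le\epsilon/2$ with probability at least some $c_2>0$. By the maximal inequality, with probability at least $c_2/2$ we have $W(\theta^{(t\wedge\sigma)})\le\epsilon$ for all $t\ge1$.

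Before time $\sigma$ we have $R\ge\min(\delta,\frac12)$. Lemma \ref{lem:basic}(b) therefore gives, for $i\in F$ and each fixed $t$,
\[
\E_\theta\big|\theta_i^{(t\wedge\sigma)}\big|^{-1/2}\le C^t|\theta_i|^{-1/2}\to0 .
\]
So the probability of leaving $\cN$ by time $t$ through an entry in $F$ tends to zero. Hence $\liminf\Pr_\theta(\sigma>t)\ge c_2/2$ for every $t$. Since $c_2$ does not depend on $t$, Eqn \eqref{eqn:long} follows.

\medskip\noindent\emph{Step 5: conclusion.}
Let $Y_t=\log V(\theta^{(t)})\ge0$. By Lemma \ref{lem:drift}, $\cP V\le C_2V$ on $\cA$. By Jensen's inequality, the conditional mean increment of $Y_t$ is at most $\log C_2$ everywhere, and at most $\log\rho'<0$ on $\cD$. Optional stopping gives
\[
0\le\E_\theta Y_{\tau\wedge t}\le Y_0+\log C_2-|\log\rho'|\;\E_\theta(\tau\wedge t-1).
\]
Thus $\E_\theta\tau<\infty$ for all $\theta\in\cA$. By Fatou's lemma and Eqn \eqref{eqn:long}, there is $\Lambda$ such that $\E_\theta Y_\tau\le Y_0-1$ whenever $\theta\in\cB$ and $\|\theta\|_\infty>\Lambda$.

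Let $H=\max(H_0,\Lambda/\delta)$. By Eqn \eqref{eqn:B}, every state outside $\cD\cup\cG_H$ lies in $\cB$ and has $\|\theta\|_\infty>\Lambda$. Observe the chain at its successive visits to $\cA\setminus\cD$. Until one of these visits is in $\cG_H$, the nonnegative variable $Y$ decreases by at least one in conditional mean from each visit to the next. So the chain reaches $\cG_H$ a.s.\ from every state in $\cA$.

By Eqn \eqref{eqn:trap}, the probability of convergence to a sparse basic solution is at least $c_H$ from every state in $\cA$. The conditional probability of this event given the first $t\ge1$ iterations is therefore always at least $c_H$. By L\'evy's zero--one law, the event has probability one. \qed

\section{Proofs of Corollaries \ref{cor:sharp} and \ref{cor:random}}
\subsection{Corollary \ref{cor:sharp}}
Let $S$ be the support of $\theta^*$. The columns of $X$ are a.s.\ in general position. If $|J|<n$ and $j\in S\setminus J$, then $x_j$ has a density given the other columns, so a.s.\ $y\notin\spn(X_J)$. Hence every set of columns that spans $y$ either contains $S$ or spans $\R^n$. Thus $y$ is generic on $S$, and every basic solution other than $\theta^*$ has exactly $n$ nonzero entries. These solutions correspond to the $n$-subsets that do not contain $S$. Now apply Theorem \ref{thm:main} and Eqn \eqref{eqn:gap}. \qed

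\subsection{Corollary \ref{cor:random}}
Choose $\nu$ with $k_\nu\le s<k_{\nu+1}$. Use the value $\nu+1$ with probability $\pi$, and the value $\nu$ otherwise. Put
\[
k=k_\nu^{1-\pi}k_{\nu+1}^\pi,\qquad\bar k=(1-\pi)k_\nu+\pi k_{\nu+1}.
\]
The error bound for linear interpolation gives $0\le\bar k-k\le\frac18k_{\nu+1}\log^2(k_{\nu+1}/k_\nu)$. For $\nu=1$ this is less than $0.97$. For $\nu\ge2$ it is at most $2/k_\nu\le1/2$, by Eqn \eqref{eqn:gap} and $\log^2(v/u)\le(v-u)^2/(uv)$. We can therefore choose $\pi$ so that $s<k\le\bar k<s+1$.

The variable $T$ is now a mixture with $\E\log T^2=-\log k$. Averaging Eqn \eqref{eqn:key} gives $\log(1-\ell_j)\le b_j\le\bar k\hat a_j^2-\ell_j$. Replace $k$ by $\bar k$ in the definitions of $\Xi$, $c_0$ and $H_0$, in Lemma \ref{lem:rank}, and in Step 2. That step remains valid, because an integer that is at most $\bar k$ is less than $k$. The rest of the proof of Theorem \ref{thm:main} is unchanged, so the limit has at most $s$ nonzero entries. If $y$ is generic on $s$ independent columns, the support of any solution has rank at least $s$, so the limit is a sparsest solution. \qed

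\section{Proofs of Theorems \ref{thm:noise} and \ref{thm:ergodic}}
\begin{lem}\label{lem:gp}
Let the columns of $X$ be in general position, let $k<n$, and let $\delta>0$. For each sufficiently small $\eta$ there are $\rho_1<1$ and $C_3$ such that $\cP V_j\le\rho_1V_j+C_3$ for $1\le j\le p$, at every $\theta\in\cA$ having at least $n$ entries of absolute value at least $\delta\|\theta\|_\infty$. None of these choices depends on $y$.
\end{lem}
\begin{proof}
At such a state $K\succeq c\|\theta\|_\infty^2I$. So $\ell_i\le Cz_i^2$, where $z_i=|\theta_i|/\|\theta\|_\infty$. For small $\eta$,
\[
\Xi\ge n-k-\eta\sum_i\ell_i\log(1/z_i)\ge n-k-C\eta\ge(n-k)/2 .
\]
If $\ell_j\le c_1$, apply Lemma \ref{lem:drift}. Otherwise $z_j\ge c$, and $\cP V_j\le CV_j\le C$.
\end{proof}

\subsection{Theorem \ref{thm:noise}}
Let $S$ be the support of $\theta^*$, let $y^*=X\theta^*$, and fix $q'\in(q,\nu)$. For given $\theta$ and $Z$, the update is a linear function of the response. We write it as $\theta^+=Ly=Ly^*+L\xi$.

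\medskip\noindent\emph{Step 1: a uniform bound.}
For every $\theta$ with no zero entry and every $z\in\R^n$,
\begin{equation}\label{eqn:L}
\E\|Lz\|^{q'}\le C\|z\|^{q'} .
\end{equation}
To see this, apply Proposition \ref{pro:law} with response $z$. The term $Ua$ has norm at most $C\|z\|$ by Eqn \eqref{eqn:cb}. Let $B$ index the $n$ largest $|\theta_i|$, and let $u$ be the smallest of these values. General position gives $\|z\|_\theta\le C\|z\|/u$. The vector $v=UQg$ lies in $\ker X$, so $\|v\|\le C\|v_{B^c}\|\le Cu\|g\|$. The random term therefore has norm at most $C\|z\|\|g\|/\chi_\nu$, which proves Eqn \eqref{eqn:L}.

For any fixed $\epsilon_0>0$, Eqn \eqref{eqn:L} proves the theorem when $\|\xi\|>\epsilon_0$. We may thus assume $\|\xi\|\le\epsilon_0$, and decrease $\epsilon_0$ finitely many times. Below, $\cA$ and $\cP$ refer to the response $y$, and all constants are independent of $\xi$.

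\medskip\noindent\emph{Step 2: states near $\theta^*$.}
Let $W=\sum_{i\notin S}|\theta_i|^q$ and $\cU=\{\theta\in\cA:W\le\epsilon_1\}$. On $\cA$,
\begin{equation}\label{eqn:err}
\|\theta-\theta^*\|^q\le C(W+\|\xi\|^q).
\end{equation}
For small $\epsilon_1$ and $\epsilon_0$, the set $\cU$ therefore lies in a small neighborhood of $\theta^*$, where $\|y^*\|_\theta\le C$. Apply Lemma \ref{lem:local}, with $F=\emptyset$ and response $y^*$, to $Ly^*$, and apply Eqn \eqref{eqn:L} to $L\xi$. We use $m_q(s)<1$ and $|u+v|^q\le(1+\epsilon)|u|^q+C_\epsilon|v|^q$ for the first bound below, and Markov's inequality with moments of order $q'$ for the second. For some $\rho_2<1$, on $\cU$,
\begin{equation}\label{eqn:near}
\cP W\le\rho_2W+C\|\xi\|^q,\qquad\Pr(\theta^+\notin\cU)\le C(W+\|\xi\|^q)^{q'/q}.
\end{equation}

\medskip\noindent\emph{Step 3: all other states.}
For small $\epsilon_0$ there is $\delta>0$ such that every $\theta\in\cA\setminus\cU$ has $n$ entries of absolute value at least $\delta\|\theta\|_\infty$. Otherwise there is a sequence of such states, with $\xi\to0$, along which $\theta/\|\theta\|_\infty$ converges to a vector with fewer than $n$ nonzero entries. If the sequence is unbounded, this vector lies in $\ker X$, contrary to general position. If it is bounded, a limit point solves $X\theta=y^*$ and must equal $\theta^*$, contrary to $W>\epsilon_1$.

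Put $d=q'/(q'-q)$. Fix $\eta\le1/(4d)$ small enough for Lemma \ref{lem:gp}, and let $V_S=\sum_{j\in S}V_j\ge1$. On $\cU$ the function $V_S$ is bounded, and Lemma \ref{lem:basic}(b) gives $\cP(V_S^d)\le C$. Together with Lemma \ref{lem:gp}, this yields
\[
\cP V_S\le\rho_1V_S+C_4\qquad\text{on }\cA .
\]
Let $H=2C_4/(1-\rho_1)$. On $\{V_S\le H\}$, the entries in $S$ are within a constant factor of $\|\theta\|_\infty$. Apply Lemma \ref{lem:enter}(b) to $Ly^*$ and Eqn \eqref{eqn:L} to $L\xi$. After decreasing $\epsilon_0$, we obtain $c_3>0$ such that
\[
\Pr\big(W(\theta^+)\le\epsilon_1/2\big)\ge c_3\qquad\text{on }\{V_S\le H\}.
\]

\medskip\noindent\emph{Step 4: a global contraction.}
For small $\zeta>0$ define
\[
\Phi=\min(W/\epsilon_1,1)+\zeta V_S\mathbf 1_{\cA\setminus\cU}.
\]
Outside $\cU$ we have $\Phi=1+\zeta V_S$. There, provided that $\zeta C_4\le c_3/4$,
\[
\cP\Phi\le1+\tfrac12(1+\rho_1)\zeta V_S\ \text{ if }V_S>H,\qquad
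\cP\Phi\le1-c_3/4+\rho_1\zeta V_S\ \text{ if }V_S\le H .
\]
On $\cU$, H\"older's inequality and Eqn \eqref{eqn:near} give
\[
\cP\Phi\le\cP W/\epsilon_1+\zeta\{\cP(V_S^d)\}^{1/d}\Pr(\theta^+\notin\cU)^{q/q'}\le(\rho_2+C\zeta)\Phi+C\|\xi\|^q .
\]
Fixing $\zeta$ small, we obtain $\rho<1$ with $\cP\Phi\le\rho\Phi+C\|\xi\|^q$ on all of $\cA$. Hence
\[
\E\Phi(\theta^{(t)})\le\rho^{t-1}\E\Phi(\theta^{(1)})+C\|\xi\|^q .
\]
At the start, general position gives $1-\ell_j>0$, and these numbers do not depend on $y$. The moment bounds in the proof of Lemma \ref{lem:basic}(b) then bound $\E\Phi(\theta^{(1)})$ independently of $\xi$. Finally, $\cP W\le C(\Phi+\|\xi\|^q)$, by Eqn \eqref{eqn:near} on $\cU$ and by Eqn \eqref{eqn:L} elsewhere. Eqn \eqref{eqn:err} now gives the theorem for $t\ge2$, and Eqn \eqref{eqn:L} gives it for $t=1$. \qed

\subsection{Theorem \ref{thm:ergodic}}
Every solution, and every nonzero vector in $\ker X$, has at least $n$ nonzero entries. So $y$ is generic on any $n$ columns, and part (b) follows from Theorem \ref{thm:main}.

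For (a), the compactness argument in Step 3 above shows that Lemma \ref{lem:gp} applies on all of $\cA$. Hence $V=\sum_{j=1}^pV_j$ satisfies $\cP V\le\rho_1V+C$. On a sublevel set of $V$, the vector $\theta/\|\theta\|_\infty$ stays in a compact set of vectors with no zero entry. The transition density depends only on this vector, and it is positive and jointly continuous. On each sublevel set, the transition probabilities therefore dominate a common nonzero measure with a positive density.

By Harris' theorem \citep{harris}, a geometric drift condition and such a minorization imply a unique invariant distribution, and a total variation distance of at most $C\rho^t(1+V(\theta))$ after $t$ steps. Since $\E V(\theta^{(1)})<\infty$, this covers every start. The chain returns to a sublevel set infinitely often, and so it visits each nonempty open subset of $\cA$ infinitely often. Thus no coefficient tends to zero. \qed

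\section{Proof of Theorem \ref{thm:zeros}}
Write $\theta^+=Uv$, where $v$ minimizes $\|y-XUv\|^2+\lambda\|Zv\|^2$. For $\lambda=\infty$, the second term is replaced by the constraint $Zv=0$. Cramer's rule, applied to the normal or Lagrange equations, gives
\[
v_i=N_i(\theta,Z)/M(\theta,Z)
\]
for polynomials $N_i$ and $M$. If $\theta$ has no zero entry, none of these vanishes identically in $Z$. Indeed, take $J\ni i$ of size $r$, $Z_J=0$ and $Z_{J^c}=zI$. As $z\to\infty$, the update tends to the least squares fit on $J$, whose $i$-th entry is nonzero. So the iterates are a.s.\ well defined and have no zero entry.

Fix $J$ with $|J|=r$, and let $\beta$ be the least squares fit on $J$. At a point $\theta^\circ$ with support exactly $J$, the equations for $v$ are still a.s.\ nonsingular. Their solution is
\[
v_i=\beta_i/\theta_i^\circ\ \ (i\in J),\qquad v_{J^c}=-Z_{J^c}^{-1}Z_Jv_J .
\]
Hence $\theta^+\to\beta$ for almost every $Z$ as $\theta\to\theta^\circ$. If $\theta^\circ\ne\beta$, it has a neighborhood that the chain leaves with probability at least $1/2$ in each step. Countably many such neighborhoods cover all these points. So a.s.\ the only possible limit with support $J$ is $\beta$.

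Fix $j\notin J$. At $\theta=\beta$ we have $v_J=\mathbf 1$. The computation for Proposition \ref{pro:law}, with a square matrix $G$, shows that $v_j$ is $\sqrt r$ times a standard Cauchy variable. Since $r\ge2$,
\[
\E|v_j|^{-\eta}=\frac{r^{-\eta/2}}{\cos(\pi\eta/2)}<1\qquad\text{for all small }\eta>0 .
\]
We extend this inequality to a neighborhood of $\beta$. By \citet{cw}, a nonzero polynomial $N$ of degree at most $d$ in independent standard Gaussian variables satisfies $\Pr(|N|\le x(\E N^2)^{1/2})\le Cdx^{1/d}$. The coefficients of $N_j(\theta,\cdot)$ are continuous in $\theta$, and they do not all vanish at $\beta$. For $\eta<1/(4d)$, the quantity
\[
\E|v_j|^{-2\eta}\le\big(\E|M|^{4\eta}\;\E|N_j|^{-4\eta}\big)^{1/2}
\]
is therefore bounded near $\beta$. By uniform integrability, $\E|v_j|^{-\eta}\le1$ in a neighborhood of $\beta$.

Started at any time and stopped on leaving this neighborhood, $|\theta_j^{(t)}|^{-\eta}$ is thus a nonnegative supermartingale. It is a.s.\ bounded, which rules out $\theta^{(t)}\to\beta$. A union over $J$ completes the proof. \qed

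\end{document}
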